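\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Eavg}{\mathcal{E}^{\mathrm{avg}}_T}
\newcommand{\Esup}{\mathcal{E}^{\mathrm{sup}}_T}

\title{Finite-History Policies under External Influence:\\ Square-Summable Tails, Sharp Rates, and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

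\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper asks how much of the past an agent must remember when its dynamics are perturbed by a non-Markovian external event process. Let $M_j$ and $N_j$ bound the effect of an event of age $j$ on the state transition and on the next event. Ayyagari, Eega and Dukkipati showed that discarding the events older than $T$ costs at most $2(1-\gamma)^{-2}\sum_{j>T}(M_j+N_j)$. We show that, on average over stationary histories, this sum can be replaced by a Euclidean norm. The result covers a broad class of stable event processes, including stable marked Hawkes processes, and depends on the state--action space only through the logarithm of a covering number. For influence decaying like $j^{-\theta}$, the window needed for accuracy $\epsilon$ drops from $\epsilon^{-1/(\theta-1)}$ to $\epsilon^{-1/(\theta-1/2)}$, up to a logarithm for continuous spaces, and $M$ need only be square-summable. We also refine the bound that holds at every history. For subcritical event processes with square-summable tail sums, matching lower bounds determine the worst-case loss under both criteria up to constants. Further lower bounds show that neither the stability bound nor the covering bound can be dropped.
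\end{abstract}

\section{Introduction}

In a Markov decision process (MDP), the present state and action determine the law of the next state. This fails when the system is exposed to outside events whose effects linger. Appending the whole event history to the state restores the Markov property, but an agent can keep only a window of recent events. The question is how long that window must be.

Consider an agent that trades against a stream of market orders. Each order makes further orders more likely, and this excitation has been measured to decay like a power of the elapsed time \citep{HBB}. With such slow decay the window length is a power of the target accuracy, and the exponent decides whether a finite window is practical.

\citet{AED} formalized this setting. They assume that an event of age $j$ moves the transition kernel by at most $M_j$, and the law of the next event by at most $N_j$, in total variation. Their Theorem~2 gives a policy $\pi$ that ignores the events older than $T$ and satisfies
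\begin{equation}\label{eq:old}
\|V^*-V^\pi\|_\infty\le \frac{2}{(1-\gamma)^2}\sum_{j>T}(M_j+N_j).
\end{equation}
For decay $j^{-\theta}$ this requires a window of order $\epsilon^{-1/(\theta-1)}$, and it gives nothing when $\theta\le1$. We know of no better bound for this model. General results on finite windows and compressed histories \citep{KY23,SSSM,DKY} charge a distance between the true and the approximate conditional laws. In total variation, this distance can be of the order of the sum in \eqref{eq:old} even at typical histories (Remark~\ref{rem:tv}).

The sum in \eqref{eq:old} describes a history in which all forgotten events push in the same direction. We show that for a stable event process they mostly cancel. A concentration inequality alone does not prove this. The value function may depend strongly on the window, and the window is correlated with the forgotten events. We bound the effect of this correlation separately and show that it can be the dominant term.

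\medskip\noindent
\textbf{Contributions.}\\
\textbf{(1)} We prove a bound whose leading term is the Euclidean norm of the tail $(M_j+N_j)_{j>T}$, times the square root of a log covering number (Theorem~\ref{thm:main}). It does not depend on the mark space and does not need $\sum_j M_j<\infty$. The same policy satisfies \eqref{eq:old} and a refined bound at every history.\\
\textbf{(2)} For power-law influence, the average loss improves from $T^{1-\theta}$ to $T^{1/2-\theta}$. For the stable Gaussian-marked Hawkes process this holds for every summable power-law kernel (Corollary~\ref{cor:power}).\\
\textbf{(3)} We prove lower bounds that match in the window length, the discount factor and the covering number simultaneously (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}). We add two hypotheses to those of \citet{AED}, stability and a finite cover. If either is removed, the order of the tail sum of $M$ in \eqref{eq:old} cannot be improved.\\
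\textbf{(4)} We give a policy iteration algorithm that reaches these guarantees at a geometric rate (Corollary~\ref{cor:pi}).

\section{Preliminaries and Notation}

All spaces are standard Borel, and all kernels and rewards are jointly Borel. The discount factor is $\gamma\in(0,1)$, and we write
\[
L=\frac1{1-\gamma}.
\]
Rewards lie in $[0,1]$, so the value $V^\pi$ of a policy and the optimal value $V^*$ lie in $[0,L]$. The optimal Bellman operator is denoted by $\T$.

\begin{theorem}[\citealp{HL}, Theorem 8.3.6 and Lemma 8.3.8, bounded case]\label{thm:textbook}
Consider an MDP with a compact action space and a bounded reward that is upper semicontinuous in the action. Suppose that the expectation of every bounded Borel function of the next state is continuous in the action. Then $V^*$ is the unique bounded Borel solution of $v=\T v$. For every bounded Borel $v$, a Borel selector attains the maximum in $\T v$, and any such selector for $v=V^*$ is an optimal policy.
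\end{theorem}

We put $\TV(P,P')=\sup_E|P(E)-P'(E)|$, so that $|\int f\,dP-\int f\,dP'|\le(\sup f-\inf f)\,\TV(P,P')$. A function $f$ of a sequence \emph{has oscillations} $c=(c_k)$ if
\[
|f(y)-f(y')|\le\sum_k c_k\one\{y_k\ne y_k'\}\qquad\text{for all }y,y'.
\]
For a nonnegative sequence $c=(c_k)_{k\ge1}$ and an integer $d\ge1$, define
\begin{equation}\label{eq:psi}
\Psi_d(c)=\sum_{k\le d}c_k+\Big(d\sum_{k>d}c_k^2\Big)^{1/2}.
\qquad\text{Then}\quad \|c\|_2\le\Psi_d(c)\le\sqrt{2d}\,\|c\|_2 .
\end{equation}
Finally, $x^{\pm}=\max\{\pm x,0\}$, and $\gtrsim$ hides a universal positive constant.

\section{MDP Driven by an Event Process}

We use the model of \citet{AED}, with state space $\S$, action space $\A$ and mark space $\X$. A history is a sequence $h=(h_0,h_1,\dots)$ of marks, where $h_j$ is the mark of age $j$. Given $(s,h)$ and an action $a$, the next state $s'\sim Q_h(\cdot|s,a)$ and the next mark $x'\sim Q^X_h$ are drawn independently. The agent receives $r(s,a,s')\in[0,1]$, with mean $r_h(s,a)$, and the history becomes $(x',h)$. This is the augmented MDP $\M_X$.

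Let $\P_h$ be the law of the future marks $X_1,X_2,\dots$ from the initial history $h$. It does not depend on the policy. We put $X_{-j}=h_j$ and $H_t=(X_t,X_{t-1},\dots)$. For a fixed $T\ge0$ we split $h=(w,y)$ into the \emph{window} $w=(h_0,\dots,h_T)$ and the \emph{forgotten past} $y=(y_k)_{k\ge1}$, where $y_k=h_{T+k}$. The sequence $y$ is itself a history. Likewise $H_t=(W_t,Y_t)$. A \emph{window policy} sees only $(s_t,W_t)$. Its loss at $h$ is the universally measurable function
\[
\Delta^\pi(h)=\sup_{s\in\S}\big[V^*(s,h)-V^\pi(s,h)\big].
\]

\noindent\textbf{(A1)} One mark, written $0$, stands for the absence of an event.

\noindent\textbf{(A2)} There are $1\ge M_0\ge M_1\ge\dots\ge0$ such that, for all $s,a,h,h'$,
\[
\TV\big(Q_h(\cdot|s,a),Q_{h'}(\cdot|s,a)\big)\le\sum_{j\ge0}M_j\one\{h_j\ne h'_j\}.
\]

\noindent\textbf{(A3)} There are $1\ge N_0\ge N_1\ge\dots\ge0$ with $\kappa:=\sum_jN_j<\infty$ such that, for all $h,h'$,
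\[
\TV\big(Q^X_h,Q^X_{h'}\big)\le\sum_{j\ge0}N_j\one\{h_j\ne h'_j\}.
\]

\noindent\textbf{(B)} $\A$ is compact. For all $s$ and $h$, the map $a\mapsto r_h(s,a)$ is upper semicontinuous, and $a\mapsto\int f\,dQ_h(\cdot|s,a)$ is continuous for every bounded Borel $f$.

\medskip
\citet{AED} state (A2) and (A3) for one changed event and use them in the summed form above. They also require $\sum_jM_j<\infty$, which we do not. Their regularity conditions imply (B). We add the following two hypotheses. The first says that changing one event changes only finitely many later events on average.

\medskip
\noindent\textbf{(S)} (Stability.) There are $u_0=1$ and $u_1,u_2,\ldots\ge0$ with $U:=\sum_ku_k<\infty$, and $\rho_1\ge\rho_2\ge\cdots$, such that whenever $h$ and $h'$ differ only at age $0$, some coupling of $\P_h$ and $\P_{h'}$ satisfies
\[
\P(X_k\ne X_k')\le u_k,\qquad \P(X_i\ne X'_i\text{ for some }i\ge k)\le\rho_k\qquad(k\ge1).
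\]
The second inequality is no restriction, since one can take $\rho_k=\sum_{i\ge k}u_i$.

\noindent\textbf{(C)} (Covering, with an integer $d\ge1$ and $\eta\ge0$.) There is a set $Z\subseteq\S\times\A$ with $|Z|\le e^{2d}$ such that every $z\in\S\times\A$ has some $z'\in Z$ with
\[
|r_h(z)-r_h(z')|\le\eta,\qquad\TV\big(Q_h(\cdot|z),Q_h(\cdot|z')\big)\le\eta\qquad\text{for all }h.
\]
For finite $\S$ and $\A$ one can take $\eta=0$. If $\S\times\A$ is a bounded Euclidean set and $r_h,Q_h$ are H\"older in $(s,a)$ uniformly in $h$, one can take $d=O(\log(1/\eta))$.

\medskip
Define the tail sums of $N$ and their convolution with $u$ by
\[
n_i=\sum_{j\ge i}N_j,\qquad \phi_k=\sum_{i=0}^{k-1}n_iu_{k-1-i}\quad(k\ge1),\qquad\phi_k=1\quad(k\le0).
\]
Since $n_i\to0$ and $U<\infty$, we have $\phi_k\to0$. The next lemma is of a standard kind \citep[see][]{FM}. It is proved in Appendix~\ref{app:forget}.

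\begin{lemma}\label{lem:forget}
Assume \textup{(A3)} and \textup{(S)}.
\begin{enumerate}
\item[(1)] If $f(X_1,\dots,X_t)$ has oscillations $(\ell_k)$, then $|\E_hf-\E_{h'}f|\le\sum_{k=1}^t\ell_k\phi_k$ for all $h,h'$.
\item[(2)] The chain $(H_t)$ has a unique invariant law $\mu$. The law of $W_t$ under $\P_h$ converges to the corresponding marginal of $\mu$ in total variation, uniformly in $h$. For every bounded Borel $f$, we have $\int|\E_hf(H_t)-\int f\,d\mu|\,\mu(dh)\to0$.
\end{enumerate}
\end{lemma}

By invariance, if $(W,Y)\sim\mu$ then also $Y\sim\mu$. We write $I_T\in[0,\infty]$ for the mutual information between $W$ and $Y$ under $\mu$, in nats.

\subsection{Examples}

The running example of \citet{AED} is a Hawkes process with marks in $[-b,b]$. An event occurs with probability $p(h)$, and its mark is then a $\mathcal N(m(h),1)$ variable clipped to $[-b,b]$, where
\[
p(h)=\alpha_0+\sum_{j\ge1}\alpha_j\one\{h_{j-1}\neq0\},\qquad m(h)=\sum_{j\ge1}\beta_jh_{j-1}.
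\]
We call this process \emph{stable} if $\alpha_0>0$, the sequences $\alpha_j\geq 0$ and $|\beta_j|$ are nonincreasing for $j\ge1$, $\bar\alpha:=\sum_{j\ge0}\alpha_j<1$, and $\sum_{j\ge1}|\beta_j|<1$. It then satisfies (A3) with $N_j=\min\{1,\alpha_{j+1}+b|\beta_{j+1}|\}$.

\begin{proposition}\label{prop:examples}
Under \textup{(A3)}, hypothesis \textup{(S)} holds in each of the following cases.
\begin{enumerate}
\item[(a)] The process is subcritical, meaning $\kappa<1$. Then $U=1/(1-\kappa)$ and $\rho_k=U\phi_k$, so that $\|\rho\|_2\le U^2\|n\|_2$.
\item[(b)] $\sup_{h,h'}\TV(Q^X_h,Q^X_{h'})<1$ and $\sum_jjN_j<\infty$. Then $\rho_k=O(1/k)$.
\item[(c)] The process is a stable Hawkes process. Then $\sup_TI_T<\infty$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:examples}. Cases (b) and (c) allow $\kappa$ to be arbitrarily large.

\section{Guarantees for Finite-History Policies}

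Define the \emph{averaged MDP} $\hat\M$ on $\S\times\X^{T+1}$ as follows. At $(s,w)$, draw a fresh $y\sim\mu$, make one step of $\M_X$ from $(s,(w,y))$, and keep the new state and window. By Fatou's lemma and dominated convergence, (B) implies that both $\M_X$ and $\hat\M$ satisfy the hypotheses of Theorem~\ref{thm:textbook}. We write $\hat V^\pi$ and $\hat V^*$ for values in $\hat\M$. Put
\[
c_k=M_{T+k}+N_{T+k},\qquad R(c)=\sum_{k\ge1}\rho_kc_k,\qquad \Gamma(c)=\sum_{k\ge1}\big(1-\gamma^{T+k+1}\big)c_k .
\]

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A3), (B), (S)} and \textup{(C)}. Let $\hat\pi$ be a deterministic stationary optimal policy of $\hat\M$, used as a window policy in $\M_X$.
\begin{enumerate}
\item[(1)] On average over stationary histories,
\[
\int\Delta^{\hat\pi}\,d\mu\le 2UL^2\min\Big\{\Psi_d(c)+R(c),\ \Psi_{d+\lceil I_T/2\rceil}(c)\Big\}+4L^2\eta ,
\]
where the second entry is omitted if $I_T=\infty$.
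\item[(2)] At every history $h$,
\[
\Delta^{\hat\pi}(h)\le 2L^2\min\Big\{\|c\|_1,\ U\big[\Psi_d(c)+R(c)+(2+\kappa)\Gamma(c)\big]+2\eta\Big\}.
\]
\end{enumerate}
\end{theorem}

The term $\Psi_d(c)$ measures the fluctuation of the forgotten past, and $R(c)$ measures its correlation with the window. The term $\Gamma(c)$ accounts for an atypical initial history. The first entry in part (2) is \eqref{eq:old}. By \eqref{eq:psi} and the Cauchy--Schwarz inequality, part (1) implies
\begin{equation}\label{eq:l2}
\int\Delta^{\hat\pi}\,d\mu\le\frac{2U\min\big\{\sqrt{2d}+\|\rho\|_2,\ \sqrt{2d+I_T+2}\big\}}{(1-\gamma)^2}\Big(\sum_{j>T}(M_j+N_j)^2\Big)^{1/2}+\frac{4\eta}{(1-\gamma)^2}.
\end{equation}

\begin{corollary}\label{cor:power}
Let $\S$ and $\A$ be finite. Suppose $M_j=O(j^{-p})$ and $N_j=O(j^{-q})$ with $p>1/2$ and $q>1$, and put $\theta=\min\{p,q\}$. In cases \textup{(b)} and \textup{(c)} of Proposition~\ref{prop:examples}, and in case \textup{(a)} when $q\ge3/2$,
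\[
\int\Delta^{\hat\pi}d\mu=O\big(L^2T^{1/2-\theta}\big),
\qquad\text{and for }\theta>2,\quad
\sup_h\Delta^{\hat\pi}(h)=O\big(L^2T^{1/2-\theta}+LT^{2-\theta}\big).
\]
In case \textup{(a)} with $q<3/2$ and $\theta+q>2$, we have $\int\Delta^{\hat\pi}d\mu=O(L^2T^{2-\theta-q})$. The constants do not depend on $T$ or $\gamma$. For bounded Euclidean $\S\times\A$ with uniformly H\"older $r_h$ and $Q_h$, the same bounds hold under \textup{(B)} with an extra factor $\sqrt{\log T}$.
\end{corollary}

For a stable Hawkes process with $\theta=6/5$, for example, average loss $\epsilon$ is reached with a window of order $\epsilon^{-10/7}$, whereas \eqref{eq:old} asks for order $\epsilon^{-5}$. The uniform bound gains in the horizon. For $\theta>2$ and fixed $\delta>0$, loss at most $\delta L$ at every history is reached with $T=O(L^{1/(\theta-1/2)})$ in place of $O(L^{1/(\theta-1)})$.

\begin{remark}\label{rem:tv}
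Comparing kernels in total variation cannot give \eqref{eq:l2}. Take independent uniform marks on $\X=\S=[0,1]$, and let $Q_h=(1-\sum_jM_j)\delta_0+\sum_jM_j\delta_{h_j}$ with $\sum_jM_j\le1$. Almost surely no forgotten mark is an atom of a given kernel that depends only on the window. Such a kernel is therefore at distance at least $\sum_{j>T}M_j$ from $Q_h$. Yet \eqref{eq:l2} applies with $\eta=0$ whenever $\A$ is finite and $r(s,a,s')$ does not depend on $s$.
\end{remark}

Theorem~\ref{thm:main} rests on the following lemma, which is proved in Appendix~\ref{app:key}. The lemma assumes no regularity in the window variable.

\begin{lemma}\label{lem:key}
Assume \textup{(A3)} and \textup{(S)}. Let $f_z(w,y)$, $z\in Z$, be at most $e^{2d}$ bounded Borel functions such that every $f_z(w,\cdot)$ has oscillations $c$. Put
\[
\Phi(w,y)=\max_{z\in Z}\Big[f_z(w,y)-\int f_z(w,y')\,\mu(dy')\Big].
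\]
\begin{enumerate}
\item[(1)] $\int\Phi\,d\mu\le U\min\{\Psi_d(c)+R(c),\ \Psi_{d+\lceil I_T/2\rceil}(c)\}$.
\item[(2)] For all $h$ and $t\ge0$, \ $\E_h\Phi(H_t)\le U\Psi_d(c)+UR(c)+\sum_{k\ge1}c_k\phi_{t-T-k}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a Borel function $v:\S\times\X^{T+1}\to[0,L]$, a pair $z=(s,a)$ and a history $h=(w,y)$, let
\[
F^v_z(w,y)=\iint\big[r(s,a,s')+\gamma v\big(s',(x',w_0,\dots,w_{T-1})\big)\big]\,Q_h(ds'|z)\,Q^X_h(dx').
\]
Let $\bar F^v_z(w)=\int F_z^v(w,y)\,\mu(dy)$ and $D^v_z=F^v_z-\bar F^v_z$. The integrand lies in $[0,L]$ and does not involve $y$. By (A2) and (A3), $F^v_z(w,\cdot)$ therefore has oscillations $Lc$. In particular $|D_z^v|\le L\|c\|_1$.

For any policy $\pi$, with $z_t=(s_t,a_t)$, telescoping gives
\begin{equation}\label{eq:tele}
V^\pi(s,h)-v(s,w)=\sum_{t\ge0}\gamma^t\,\E^\pi_{s,h}\big[F^v_{z_t}(H_t)-v(s_t,W_t)\big].
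\end{equation}
Apply \eqref{eq:tele} first to an optimal policy $\pi^*$ of $\M_X$ and $v_1=\hat V^*$, which satisfies $v_1(s,w)\ge\bar F^{v_1}_{(s,a)}(w)$ for all $a$. Apply it next to a deterministic stationary window policy $\pi$ and $v_2=\hat V^\pi$, which satisfies $v_2(s,w)=\bar F^{v_2}_{(s,\pi(s,w))}(w)$. Subtracting,
\begin{equation}\label{eq:two}
V^*(s,h)-V^\pi(s,h)\le\|\hat V^*-\hat V^\pi\|_\infty+\sum_{t\ge0}\gamma^t\Big(\E^{\pi^*}_{s,h}D^{v_1}_{z_t}(H_t)-\E^{\pi}_{s,h}D^{v_2}_{z_t}(H_t)\Big).
\end{equation}
With $\pi=\hat\pi$ this gives the first entry in part (2).

If $z'\in Z$ is the point assigned to $z$ by (C), then $|F^v_z-F^v_{z'}|\le\eta+\gamma L\eta=L\eta$, so $|D^v_z-D^v_{z'}|\le2L\eta$. Let $\Phi_1$ and $\Phi_2$ be the functions of Lemma~\ref{lem:key} for $f_z=F_z^{v_1}/L$ and $f_z=-F^{v_2}_z/L$. The law of $H_t$ depends neither on the policy nor on $s$, so \eqref{eq:two} yields
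\begin{equation}\label{eq:master}
\Delta^\pi(h)\le\|\hat V^*-\hat V^\pi\|_\infty+4L^2\eta+L\sum_{t\ge0}\gamma^t\,\E_h\big[\Phi_1(H_t)+\Phi_2(H_t)\big].
\end{equation}
Take $\pi=\hat\pi$ and integrate against the invariant law $\mu$. Lemma~\ref{lem:key}(1) then gives part (1).

For the second entry in part (2) we may assume $\|c\|_1\le1$. Otherwise $\Gamma(c)\ge(1-\gamma)\|c\|_1>1/L$, and the claimed bound exceeds $L$. The definition of $\phi$ gives, for every $j>T$,
\[
(1-\gamma)\sum_{i\ge1}\gamma^i\phi_i\le U(1-\gamma)\sum_{i\ge0}\gamma^in_i=U\sum_{l\ge0}N_l(1-\gamma^{l+1})\le U\kappa(1-\gamma^{j+1})+U\Gamma(c),
\]
where the last step splits the sum at $l=T$. Since $\phi_{t-j}=1$ for $t\le j$,
\[
(1-\gamma)\sum_{t\ge0}\gamma^t\phi_{t-j}\le(1+U\kappa)(1-\gamma^{j+1})+U\Gamma(c).
\]
Set $j=T+k$, multiply by $c_k$ and sum over $k$. The result is at most $(1+U\kappa+U)\Gamma(c)\le(2+\kappa)U\Gamma(c)$. Inserting Lemma~\ref{lem:key}(2) into \eqref{eq:master} completes the proof.
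\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
We have $\|c\|_2=O(T^{1/2-\theta})$, so \eqref{eq:l2} gives the average bound in cases (b) and (c). In case (a), since $c$ is nonincreasing,
\[
R(c)=U\sum_{i\ge0}u_i\sum_{k\ge1}c_{k+i}n_{k-1}\le U^2\sum_{k\ge1}c_kn_{k-1}=O\Big(\sum_{k\ge1}(T+k)^{-\theta}k^{1-q}\Big).
\]
This is $O(T^{1/2-\theta})$ if $q\ge3/2$, and $O(T^{2-\theta-q})$ if $q<3/2$ and $\theta+q>2$. If $\theta>2$, case (c) is contained in case (b), because $Q^X_h(\{0\})\ge1-\bar\alpha$. Hence $R(c)=O(T^{1/2-\theta})$ in all three cases. Also $1-\gamma^{j+1}\le(j+1)/L$ gives $\Gamma(c)=O(T^{2-\theta}/L)$, and Theorem~\ref{thm:main}(2) applies. For continuous spaces take $\eta=T^{-\theta}$ and $d=O(\log T)$.
\end{proof}

\section{Lower Bounds}

Fix $\gamma$, $T$, $d$ and the sequences $M$ and $N$. Consider all models that satisfy (A1)--(A3), (B), (S) with some finite $U$, and (C) with this $d$ and $\eta=0$. Define
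\[
\Eavg=\sup_{\text{models}}\ \inf_\pi\int\Delta^\pi d\mu,\qquad\qquad\Esup=\sup_{\text{models}}\ \inf_\pi\ \sup_h\Delta^\pi(h).
\]
The infima run over all window policies, including randomized and time-dependent ones.

\begin{theorem}\label{thm:lower}
Let $\gamma\ge1/2$.
\begin{enumerate}
\item[(1)] If $\kappa<1$, then
\[
\Eavg\gtrsim\min\big\{L,\ L^2M_0\Psi_d(c)\big\},\qquad \Esup\gtrsim\min\big\{L,\ L^2M_0\,[\Psi_d(c)+\Gamma(c)]\big\}.
\]
\item[(2)] If $N=(1,0,0,\dots)$, then $\Eavg\gtrsim\min\{L,\ L^2\sum_{j>T}M_j\}$, even with two states and two actions.
\item[(3)] If $\kappa<1$, $T\ge1$ and $M_T=1$, then $\Eavg\gtrsim\min\{L,\ L^2T^2M_{3T}N_{2T}\}$.
\end{enumerate}
\end{theorem}

In Proposition~\ref{prop:examples}(a) we have $R(c)\le U^2\|n\|_2\Psi_d(c)$. Theorems~\ref{thm:main} and~\ref{thm:lower}(1) therefore match.

\begin{corollary}\label{cor:minimax}
Let $\gamma\ge1/2$, $M_0>0$, $\kappa<1$ and $\|n\|_2<\infty$. Up to constants that depend only on $M_0$, $\kappa$ and $\|n\|_2$,
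\[
\Eavg\asymp\min\big\{L,\ L^2\Psi_d(c)\big\},\qquad\Esup\asymp\min\big\{L,\ L^2[\Psi_d(c)+\Gamma(c)]\big\}.
\]
In particular, $\Eavg\to0$ as $T\to\infty$ if and only if $\sum_jM_j^2<\infty$, and $\Esup\to0$ if and only if $\sum_jM_j<\infty$.
\end{corollary}

These bounds also show where \eqref{eq:old} has the right order. Letting $d\to\infty$ in part (1) recovers the full sum $\|c\|_1$, so (C) is needed. Part (2) shows that a bound on $U$ is needed. When $T\ge L$ we have $\Gamma(c)\gtrsim\|c\|_1$, so in that range only the average loss can be improved.

Part (3) shows that $R(c)$ cannot be removed. Let $p\le q$ with $1<q<3/2$ and $p+q>2$. Take $N_j$ of order $j^{-q}$ with $\kappa<1$, and take $M_j=1$ for $j\le T$ and $M_j=j^{-p}$ for $j>T$. The lower bound is then of order $T^{2-p-q}$, as in Corollary~\ref{cor:power}. No bound that uses $M$ only through $(M_j)_{j>T}$ can do better.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
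All the models below have finite $\S$, $\A$ and $\X$, and any one mark may be named $0$. Each has a start state $\circ$, an absorbing failure state $\dagger$, and reward $\one\{s'\ne\dagger\}$. In each, a policy that sees the whole history never fails from $\circ$, so $V^*(\circ,h)=L$. Failures are generated from independent uniform variables $\omega_t$ on $[0,1]$.

Fix a window policy, and let $a_t$ be the action it would take at time $t$ in state $\circ$. This is a function of $W_t$ and of independent randomization. Let $K=\lceil L\rceil$ and $\mathcal I=\{0,2,\dots,2K-2\}$. We will exhibit events $E_t\subseteq\bar E_t$, $t\in\mathcal I$, such that any $E_t$ forces $s_{2K}=\dagger$, the $\bar E_t$ are independent, and $\P(E_t)\ge\P(\bar E_t)/4$. With $P=\sum_{t\in\mathcal I}\P(\bar E_t)$, the second moment method gives
\[
\P\Big(\bigcup_tE_t\Big)\ge\frac{(P/4)^2}{P+P^2}\ge\frac{\min\{1,P\}}{32}.
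\]
Since $\gamma\ge1/2$, we have $\gamma^{2K}\ge\gamma^{2L+2}\ge1/64$. The expected loss from $\circ$ therefore satisfies
\begin{equation}\label{eq:loss}
\text{loss}\ \gtrsim\ L\min\{1,P\}.
\end{equation}

\emph{Influence on the state.} Fix an integer $J$ and let $g_k=M_{T+k}\one\{k\le J\}$. Marks are independent and uniform on $\{\pm1\}^J$. Let $\S=\{\circ,\dagger\}$, $\A=\{\pm1\}^d$ and
\[
\xi_i(h)=\frac12\sum_{k\le J,\ k\equiv i\ (\mathrm{mod}\ d)}g_k\,h_{T+k}[k],\qquad i=1,\dots,d.
\]
Action $a$ fails with probability $\min\{1,\sum_i(a[i]\,\xi_i(h))^-\}$. This satisfies (A2), and (C) holds because $2^{d+1}\le e^{2d}$. Matching the signs of the $\xi_i$ never fails.

Give coordinate $k$ of the mark $X_l$ the \emph{label} $l+T+k$. Then $\xi(H_t)$ reads only coordinates with label $t$, while $W_t$ contains only labels larger than $t$. We use two laws for the initial history. One is $\mu$. Under the other, $\nu$, all initial coordinates with the same label equal one uniform sign, independently across labels. Under either law, the vectors $\xi(H_t)$ are independent over $t$, and each is symmetric and independent of $W_t$. Let $\zeta_t=\sum_i|\xi_i(H_t)|$ and
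\[
E_t=\Big\{\omega_t<\sum_i\big(a_t[i]\,\xi_i(H_t)\big)^-\Big\},\qquad\bar E_t=\{\omega_t<\zeta_t\}.
\]
Symmetry and the subadditivity of $\min\{1,\cdot\}$ give $\P(E_t)\ge\P(\bar E_t)/2$.

Put $m_t=\sum_i(\E\,\xi_i(H_t)^2)^{1/2}$. Each $\xi_i(H_t)$ is a weighted sum of independent signs, so $\E\xi_i^4\le3(\E\xi_i^2)^2$. H\"older's inequality gives $\E\zeta_t\ge m_t/\sqrt3$, and Minkowski's gives $\E\zeta_t^2\le m_t^2$. By the Paley--Zygmund inequality, $\P(\bar E_t)\gtrsim\min\{1,m_t\}$.

Because $g$ is nonincreasing, $\sum_{k\equiv i}g_k^2\ge\max\{g_i^2,\ d^{-1}\sum_{k>d}g_k^2\}$. Under $\mu$, the number $m_t$ is thus constant and at least $\Psi_d(g)/4$. Under $\nu$,
\[
4\,\E\,\xi_i(H_t)^2=\Big(\sum_{k\equiv i,\ k\ge t-T}g_k\Big)^2+\sum_{k\equiv i,\ k<t-T}g_k^2 .
\]
So under $\nu$ the sequence $m_t$ is nonincreasing and $m_t\ge\max\{\Psi_d(g)/4,\ \frac12\sum_{k\ge t-T}g_k\}$. Any nonincreasing nonnegative sequence satisfies
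\[
\sum_{t\in\mathcal I}m_t\ge\frac12\sum_{t<2K}m_t\ge\frac14\sum_{t\ge0}\gamma^tm_t .
\]
Also $\sum_t\gamma^t\sum_{k\ge t-T}g_k=L\Gamma(g)$. By \eqref{eq:loss},
\begin{equation}\label{eq:g}
\text{loss}\gtrsim\min\{L,L^2\Psi_d(g)\}\ \text{ under }\mu,\qquad
\text{loss}\gtrsim\min\{L,L^2[\Psi_d(g)+\Gamma(g)]\}\ \text{ under }\nu .
\end{equation}

\emph{Influence on the events.} Now let $g_k=N_{T+k}\one\{k\le J\}$. A mark consists of a fresh uniform sign vector, from which $\xi$ is defined as before, and an alarm. Given $h$, the alarm is $(i,\pm1)$ with probability $\xi_i(h)^\pm$ and is empty otherwise. This is well defined because $\kappa<1$, and it satisfies (A3).

Let $\A=\{\pm1\}^d$ and $\S=\{\circ,\dagger\}\cup\A$. From $\circ$, action $a$ leads to state $a$. From state $a$, whatever the action, the system fails with probability $M_0$ if the newest alarm is $(i,-a[i])$ for some $i$. If it does not fail, it returns to $\circ$. Then (A2) holds, and (C) holds with $|Z|=2^{d+1}+1\le e^{2d}$. Matching the signs of the $\xi_i$ again never fails.

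Under $\nu$, let the initial alarms be empty. Under both laws, the alarms in $W_t$ depend only on labels smaller than $t$ and on independent randomness. So $\xi(H_t)$ is still independent of $W_t$. Let $\bar E_t$ be the event that $X_{t+1}$ carries an alarm and $\omega_{t+1}<M_0$. Let $E_t$ require in addition that this alarm opposes $a_t$. The $\bar E_t$ are independent, $\P(E_t)=\P(\bar E_t)/2$, and $\P(\bar E_t)=M_0\E\zeta_t\ge M_0m_t/\sqrt3$. Hence \eqref{eq:g} holds with $L^2M_0$ in place of $L^2$.

The functionals $\Psi_d$ and $\Gamma$ are subadditive, and a supremum over $h$ dominates an average under $\nu$. Letting $J\to\infty$ and taking the better of the two models proves part (1).

\emph{Part (2).} Take the first model with $d=1$, but let $X_{t+1}[k]=X_t[k+1]$ for $k<J$, and let $X_{t+1}[J]$ be a fresh sign. Then (A3) holds with $N=(1,0,0,\dots)$, and (S) holds with $U=J$. Under $\mu$, coordinates with the same label are equal and different labels are independent. So $m_t=\frac12\sum_kg_k$ for all $t$. Apply \eqref{eq:loss} as before and let $J\to\infty$.

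\emph{Part (3).} If $T^2N_{2T}<2$, the claim follows from part (1). Otherwise let $\ell=\lceil1/(TN_{2T})\rceil$. Since $TN_{2T}\le\kappa<1$, we have $\ell\le2/(TN_{2T})\le T$, and so $\lfloor T/\ell\rfloor\ge T^2N_{2T}/4$.

A mark consists of a fresh uniform sign and a report $o\in\{0,\pm1\}^{\{T,\dots,2T-1\}}$. Write $\varepsilon_j$ for the sign of age $j$. With probability $1-1/T$ the new report is zero. Otherwise, draw a hidden uniform sign $\sigma$ and a uniform residue class modulo $\ell$. Set $o[j]=\sigma\varepsilon_j$ for $j$ in this class and $o[j]=0$ elsewhere. Each age $j<2T$ is read with probability at most $1/(T\ell)\le N_{2T}$, and no older age is read, so (A3) holds.

Let $\S=\{\circ,\dagger\}$ and $\A=\{\pm1\}$. If the window contains a nonzero report, let $o$ be the newest one, let $i$ be its age, and put
\[
\xi(h)=\frac{M_{3T}}2\sum_{j=T}^{2T-1}o[j]\,\varepsilon_{i+1+j}.
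\]
Otherwise put $\xi(h)=0$. Action $a$ fails with probability $\min\{q_0,(a\xi(h))^-\}$, where $q_0=\min\{1,\frac12M_{3T}\lfloor T/\ell\rfloor\}$. The ages $i+1+j$ lie in $[T+1,3T]$, and $M_j=1$ inside the window, so (A2) holds.

Under $\mu$, the window contains a nonzero report with probability at least $1-1/e$. In that case $\xi$ has the hidden sign of the newest report, and $|\xi|\ge q_0$. Flip all signs of age greater than $T$, together with the hidden signs of all reports in the window. This preserves the law of the underlying variables, fixes the window and negates $\xi$. So $\xi$ is symmetric given the window. With $\bar E_t=\{\omega_t<q_0\}$ and $E_t=\bar E_t\cap\{a_t\xi(H_t)<0\}$ we get $\P(E_t)\ge q_0/4$ and $P\ge Lq_0$. Now \eqref{eq:loss} gives part (3).
\end{proof}

\section{A Policy Iteration Algorithm}

The policy iteration of \citet{AED} evaluates each policy in $\M_X$ and then averages over the forgotten past. It is not guaranteed to converge. If the forgotten past is instead redrawn at every step of the evaluation, the procedure becomes exact policy iteration in $\hat\M$. Start from any deterministic stationary window policy $\pi_0$, and for $k=0,1,\dots$ repeat:
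\begin{align*}
&\text{Evaluation:}&&\text{solve }\ \hat V_k(s,w)=\bar F^{\hat V_k}_{(s,\pi_k(s,w))}(w);\\
&\text{Improvement:}&&\text{choose a Borel }\ \pi_{k+1}(s,w)\in\operatorname*{arg\,max}_{a\in\A}\bar F^{\hat V_k}_{(s,a)}(w).
\end{align*}
As in their analysis, both steps are taken to be exact.

\begin{corollary}\label{cor:pi}
Under the hypotheses of Theorem~\ref{thm:main}, the policy $\pi_k$ satisfies all its bounds with $\gamma^kL$ added to the right-hand side.
\end{corollary}

\begin{proof}
Let $\hat\T$ be the optimal Bellman operator of $\hat\M$. The evaluation operator of $\pi_{k+1}$ is monotone and maps $\hat V_k$ to $\hat\T\hat V_k\ge\hat V_k$. Iterating it gives the classical inequality $\hat V_{k+1}\ge\hat\T\hat V_k$. Hence $\|\hat V^*-\hat V_k\|_\infty\le\gamma^kL$. Now use \eqref{eq:two} and \eqref{eq:master} with $\pi=\pi_k$.
\end{proof}

\section{Related Work}

The closest work is \citet{AED}. The model, the Hawkes example and the bound \eqref{eq:old} are theirs. So is the idea of filling in old events from a fixed law, which they use in their algorithm and analyze through the same tail sum.

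\citet{KY22,KY23} bound the loss of finite-window policies in partially observed MDPs by filter stability terms, and \citet{DKY} refine these bounds, including a version in expected Wasserstein distance. Their approximate model also fixes the law of what precedes the window. \citet{SSSM} bound the loss of general history compressions through integral probability metrics, and \citet{LK} construct finite-memory controllers for systems driven by noise of infinite order. Our inequality \eqref{eq:two} is the simulation argument common to this literature \citep[see also][]{KS}. Our contribution is the estimate of its error term through cancellation across ages, together with the lower bounds.

For continuous-time Hawkes models, \citet{APZ} and \citet{BMY} approximate the excitation kernel by exponentials and control a finite-dimensional lift. The former bound the loss in a finite-horizon market-making problem through an $L^2$ estimate of the kernel error. These methods use the convolution form of the intensity, which (A2) and (A3) do not provide, and they concern a different class of policies.

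Step~1 in the proof of Lemma~\ref{lem:key} is the known coupling proof of Gaussian concentration \citep{CCKR}. \citet{CGT} carried it out for chains of unbounded memory under conditions that correspond to cases (a) and (b) of Proposition~\ref{prop:examples}. The comparison chain in case (b) is due to \citet{BFG}. These inequalities charge the oscillation in every coordinate, including the window, and Step~2 is what avoids that charge. The mutual information step follows \citet{RZ} and \citet{XR}. The functional $\Psi_d$ is the interpolation norm that governs the tails of Rademacher sums \citep{MS}, and splitting a sum into blocks is the standard way to bound those tails from below.

\section{Outlook}

For the stable event processes covered here, the cost of forgetting at typical histories is set by the Euclidean norm of the forgotten influences. Several questions remain open. Corollary~\ref{cor:minimax} does not give the exact dependence on $M_0$ or on $1-\kappa$. For general subcritical processes with $1<q<3/2$, our matching example lets the whole window act strongly on the state. We do not know whether the rate $T^{1/2-\theta}$ holds for all such processes when $M_j$ also decays inside the window, although it does for stable Hawkes processes. Our lower bounds are worst-case statements in which the model may depend on $T$. Finally, we treated the model as known, and the effect of the shorter window on the sample complexity of learning remains to be worked out.

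\appendix

\section{Proof of Lemma~\ref{lem:forget}}\label{app:forget}

(1) For $0\le i\le t$, define the $i$th hybrid process as follows. Draw $X_1,\dots,X_i$ under $\P_{h'}$, and then continue from the history $(X_i,\dots,X_1,h)$. Hybrid $0$ gives $\E_hf$ and hybrid $t$ gives $\E_{h'}f$. Given $X_1,\dots,X_i$, hybrids $i$ and $i+1$ draw $X_{i+1}$ from two histories that agree at all ages below $i$. By (A3), these two laws are within $n_i$ in total variation. Afterwards both hybrids follow the same rule. By (S), the conditional mean of $f$ varies by at most $\sum_{k>i}\ell_ku_{k-1-i}$ as a function of $X_{i+1}$. Multiplying by $n_i$ and summing over $i$ gives the claim.

(2) Let $\Pi f(h)=\E_hf(H_1)$. Suppose $f$ takes values in $[0,1]$ and depends only on the $m$ newest marks. For $t\ge m$, part (1) shows that the interval $[\inf\Pi^tf,\sup\Pi^tf]$ has length at most $\phi_{t-m+1}+\dots+\phi_t$, which tends to $0$. These intervals are nested. So the law of the $m$ newest marks converges in total variation, uniformly in $h$, to a limit that does not depend on $h$. The limits are consistent in $m$, and Kolmogorov's theorem extends them to a law $\mu$.

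Let $\mathcal C$ be the uniform closure of the bounded Borel functions of finitely many marks. Then $\Pi^tf\to\int f\,d\mu$ uniformly for $f\in\mathcal C$, and (A3) gives $\Pi\mathcal C\subseteq\mathcal C$. Hence $\int\Pi f\,d\mu=\lim_t\Pi^{t+1}f=\int f\,d\mu$, so $\mu$ is invariant. Any invariant law agrees with $\mu$ on $\mathcal C$ and therefore equals $\mu$. The last claim follows because $\mathcal C$ is dense in $L^1(\mu)$ and $\Pi$ does not increase the $L^1(\mu)$ norm. \qed

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

We may assume $\|c\|_2<\infty$. Put $\hat c_k=\sum_{l=1}^kc_lu_{k-l}$. Fix $h$ and $t$, and let $t_0=t-T-1$. For $t_0\ge0$ we have $Y_t=H_{t_0}$.

\paragraph{Step 1: exponential moments.}
Let $g$ be a bounded function with oscillations $c$. For $1\le i\le t_0$, the mark $X_i$ is coordinate $k=t-T-i$ of $Y_t$, and coordinate $l\le k$ is $X_{i+k-l}$. By (S),
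\begin{equation}\label{eq:range}
\big|\E[g(Y_t)\mid H_i=\tilde h]-\E[g(Y_t)\mid H_i=\tilde h']\big|\le\hat c_k\qquad\text{if $\tilde h,\tilde h'$ differ only at age $0$.}
\end{equation}
So the $i$th increment $D$ of the Doob martingale of $g(Y_t)$ lies, given $H_{i-1}$, in an interval of length $\hat c_k$.

Take any splitting $c=c'+c''$ into nonnegative sequences, and split $\hat c=\hat c'+\hat c''$ accordingly. If $\hat c_k=0$ then $D=0$, and otherwise $D\le\hat c'_k+(\hat c''_k/\hat c_k)D$. Hoeffding's lemma gives $\E[e^{\lambda D}\mid H_{i-1}]\le\exp(\lambda\hat c_k'+\lambda^2(\hat c''_k)^2/8)$ for $\lambda>0$. By Young's inequality, $\|\hat c'\|_1\le U\|c'\|_1$ and $\|\hat c''\|_2\le U\|c''\|_2$. Therefore
\begin{equation}\label{eq:mgf}
\log\E_h\,e^{\lambda(g(Y_t)-\E_hg(Y_t))}\le\lambda U\|c'\|_1+\lambda^2U^2\|c''\|_2^2/8 .
\end{equation}

Define $\tilde\Phi(w,y)=\max_z[f_z(w,y)-\E_hf_z(w,Y_t)]$, which also has oscillations $c$ in $y$. Take $c'_k=c_k\one\{k\le d\}$. For every fixed $w$, Jensen's inequality and \eqref{eq:mgf} give
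\begin{equation}\label{eq:fixedw}
\E_h\tilde\Phi(w,Y_t)\le U\|c'\|_1+\inf_{\lambda>0}\Big(\frac{2d}\lambda+\frac{\lambda U^2\|c''\|_2^2}8\Big)=U\Psi_d(c).
\end{equation}

\paragraph{Step 2: decoupling the window from the forgotten past.}
We claim that
\begin{equation}\label{eq:decouple}
\E_h\tilde\Phi(W_t,Y_t)\le U\Psi_d(c)+UR(c).
\end{equation}
If $t_0\le0$, then $Y_t$ is deterministic and the left side is zero. Otherwise, for $0\le i\le t_0$, let $A_i(\tilde h)$ and $B_i(\tilde h)$ be the conditional laws of $W_t$ and of $Y_t$ given $H_i=\tilde h$. Define
\[
\langle A,B\rangle=\iint\tilde\Phi(w,y)\,A(dw)\,B(dy),\qquad e_i=\E_h\big\langle A_i(H_i),B_i(H_i)\big\rangle .
\]
Then $e_0\le U\Psi_d(c)$ by \eqref{eq:fixedw}. Since $Y_t=H_{t_0}$, the left side of \eqref{eq:decouple} equals $e_{t_0}$.

Given $H_{i-1}$, let $G$ and $G'$ be independent copies of $H_i$. They can differ only at age $0$. The tower property gives $e_{i-1}=\E\langle A_i(G),B_i(G')\rangle$. By bilinearity and exchangeability,
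\[
e_i-e_{i-1}=\tfrac12\,\E\big\langle A_i(G)-A_i(G'),\ B_i(G)-B_i(G')\big\rangle .
\]
Let $k=t-T-i$. By \eqref{eq:range}, integrating $\tilde\Phi(w,\cdot)$ against $B_i(G)-B_i(G')$ gives a function of $w$ with values in $[-\hat c_k,\hat c_k]$. The window consists of $X_{i+k},\dots,X_{i+k+T}$, so (S) gives $\TV(A_i(G),A_i(G'))\le\rho_k$. Thus $|e_i-e_{i-1}|\le\hat c_k\rho_k$. Since $\rho$ is nonincreasing,
\[
\sum_{k\ge1}\hat c_k\rho_k=\sum_{l\ge1}c_l\sum_{j\ge0}u_j\rho_{l+j}\le UR(c),
\]
which proves \eqref{eq:decouple}.

\paragraph{Step 3: recentring.}
Let $\delta_t(w,h)=\max_z|\E_hf_z(w,Y_t)-\int f_z(w,\cdot)\,d\mu|$. By \eqref{eq:decouple},
\begin{equation}\label{eq:recentre}
\E_h\Phi(H_t)\le U\Psi_d(c)+UR(c)+\E_h\delta_t(W_t,h).
\end{equation}
By invariance, $\int f_z(w,\cdot)\,d\mu=\int\E_{h'}f_z(w,Y_t)\,\mu(dh')$. Under $\P_{h'}$, coordinate $k$ of $Y_t$ is $X_{t-T-k}$, which belongs to $h'$ when $t-T-k\le0$. In the argument of $f_z$, replace these coordinates by the corresponding ones of $h$. This costs at most $\sum_{k\ge t-T}c_k$. Lemma~\ref{lem:forget}(1) applies to the remaining coordinates. Together these give $\delta_t(w,h)\le\sum_kc_k\phi_{t-T-k}$, which proves part (2).

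Now integrate \eqref{eq:recentre} over $h\sim\mu$. The left side becomes $\int\Phi\,d\mu$. Let $\mu_W$ be the law of the window under $\mu$. The functions $\delta_t$ are uniformly bounded, so Lemma~\ref{lem:forget}(2) gives
\[
\int\E_h\delta_t(W_t,h)\,\mu(dh)=\iint\delta_t(w,h)\,\mu(dh)\,\mu_W(dw)+o(1)\qquad(t\to\infty).
\]
By the same lemma, the inner integral tends to $0$ for each $w$. Dominated convergence proves the first bound of part (1). This argument does not need $c$ to be summable.

\paragraph{Step 4: the information bound.}
Exponentiate \eqref{eq:mgf}, integrate over $h\sim\mu$ and let $t\to\infty$. The function $g$ is bounded, and $\E_hg(Y_t)\to\int g\,d\mu$ in $L^1(\mu)$. Hence
\begin{equation}\label{eq:mgfmu}
\log\int e^{\lambda(g-\int g\,d\mu)}\,d\mu\le\lambda U\|c'\|_1+\lambda^2U^2\|c''\|_2^2/8 .
\end{equation}
Let $d'=d+\lceil I_T/2\rceil$ and $c_k'=c_k\one\{k\le d'\}$. Since $I_T=\KL(\mu\,\|\,\mu_W\otimes\mu)$, the Donsker--Varadhan inequality and \eqref{eq:mgfmu} give
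\[
\lambda\int\Phi\,d\mu\le I_T+\log\iint e^{\lambda\Phi(w,y)}\mu(dy)\,\mu_W(dw)\le2d'+\lambda U\|c'\|_1+\lambda^2U^2\|c''\|_2^2/8 .
\]
Optimizing over $\lambda$ as in \eqref{eq:fixedw} gives $\int\Phi\,d\mu\le U\Psi_{d'}(c)$. \qed

\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

Let $h$ and $h'$ differ only at age $0$. In (a) and (b), we couple each new pair of marks maximally, given the past.

\paragraph{(a)}
By (A3) and induction, $\P(X_k\ne X'_k)\le u_k$, where $u_0=1$ and $u_k=\sum_{j<k}N_ju_{k-1-j}$. This $u_k$ is the total weight of the increasing walks from $0$ to $k$, when a step of length $j+1$ has weight $N_j$. So $U=1/(1-\kappa)$. Splitting each walk at its first step into $[k,\infty)$ gives
\[
\sum_{i\ge k}u_i=U\sum_{i<k}u_in_{k-1-i}=U\phi_k .
\]
We take this as $\rho_k$. Young's inequality gives $\|\rho\|_2\le U^2\|n\|_2$.

\paragraph{(b)}
Let $v<1$ be the supremum in the statement, and put $v_i=\min\{v,n_i\}$. These numbers are nonincreasing and summable, so $\chi=\prod_{i\ge0}(1-v_i)>0$. If the two histories agree in their $i$ newest marks, the next marks disagree with probability at most $v_i$. Consider the Markov chain started at $0$ that moves from $i$ to $0$ with probability $v_i$, and to $i+1$ otherwise. Drive this chain and the disagreements by the same uniform variables. Then the length of the current run of agreements is always at least the state of the chain. So we can take $u_k$ to be the probability that the chain is at $0$ at time $k$, which gives $U=1/\chi$.

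Let $0=\tau_1<\tau_2<\cdots$ be the disagreement times. Then $\P(\tau_i<\infty)\le(1-\chi)^{i-1}$. Given the past at time $\tau_i$, (A3) bounds the probability that $\tau_{i+1}=\tau_i+j+1$ by $iN_j$. The last disagreement time therefore has mean at most
\[
\sum_{i\ge1}i(1-\chi)^{i-1}\sum_{j\ge0}(j+1)N_j<\infty .
\]
Markov's inequality gives $\rho_k=O(1/k)$.

\paragraph{(c)}
At each step, use one uniform variable to decide whether an event occurs in each copy. Independently, couple the two Gaussians maximally. If their means are $m\ge m'$, they differ with probability at most $m-m'$. When they differ, they lie on opposite sides of $(m+m')/2$, with the first above the second. Their mean absolute difference is therefore $m-m'$, and clipping does not increase it.

Let $v_k$ be the probability that exactly one of $X_k,X'_k$ is zero, and let $e_k=\E|X_k-X_k'|$. Then $v_0\le1$, $e_0\le2b$, and for $k\ge1$,
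\[
v_k\le\sum_{j=1}^k\alpha_jv_{k-j},\qquad e_k\le bv_k+\sum_{j=1}^k|\beta_j|e_{k-j},\qquad\P(X_k\ne X'_k)\le v_k+\sum_{j=1}^k|\beta_j|e_{k-j}.
\]
The solutions of the corresponding equalities dominate these sequences and do not depend on $h,h'$. They are summable because $\sum_{j\ge1}\alpha_j<1$ and $\sum_j|\beta_j|<1$. This proves (S).

Under $\mu$, the law of the window given $Y=y$ is the law $A(y)$ of $(X_{T+1},\dots,X_1)$ under $\P_y$. By convexity, $I_T\le\iint\KL(A(y)\|A(y'))\,\mu(dy)\,\mu(dy')$. Expand this divergence by the chain rule. By data processing, step $i$ contributes at most
\[
\frac{(p-p')^2}{\alpha_0(1-\bar\alpha)}+\frac{(m-m')^2}2,
\]
where the marks shared by the two histories cancel and leave
\[
p-p'=\sum_{k\ge1}\alpha_{i-1+k}\big(\one\{y_k\ne0\}-\one\{y'_k\ne0\}\big),\qquad m-m'=\sum_{k\ge1}\beta_{i-1+k}(y_k-y'_k).
\]
Taking $c'=0$ and $\lambda\to0$ in \eqref{eq:mgfmu} shows that a function with oscillations $c$ has variance at most $U^2\|c\|_2^2/4$ under $\mu$. So the mean of $(p-p')^2$ is at most $\frac12U^2\sum_{j\ge i}\alpha_j^2$, and the mean of $(m-m')^2$ is at most $2b^2U^2\sum_{j\ge i}\beta_j^2$. Monotonicity gives $j\alpha_j\le1$ and $j|\beta_j|\le1$, so $\sum_jj\alpha_j^2\le1$ and $\sum_jj\beta_j^2\le1$. Summing over $i$,
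\[
I_T\le U^2\Big(\frac1{2\alpha_0(1-\bar\alpha)}+b^2\Big)\qquad\text{for every }T.
\]
This completes the proof. \qed

\end{document}
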